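# Nearly tight evaluation bounds for generalized semi-symmetric tensor equations with a polynomially bounded inverse Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract:** For generalized semi-symmetric tensor equations of fixed order $m\ge3$ in $n$ unknowns, this paper determines the worst-case number of evaluations up to logarithmic factors. The equations are normalized and have exactly one real solution. Their initial level set is bounded, and on it the inverse Jacobian has norm at most $n^{C}$, for a sufficiently large constant $C=C(m)$. Under these assumptions, every randomized method needs $\Omega(n^m/\log^{4m}n)$ adaptive linear measurements of the coefficients just to halve the residual. Up to the logarithmic factor, it therefore needs $n^{m-1}$ residual and gradient evaluations, or $n^{m-2}$ Jacobian evaluations. Interpolating all coefficients attains both orders. The first bound also applies to the iteration count of the modified L-BFGS method of Xu, Liu and Cao.

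**Keywords:** generalized tensor equations; limited-memory BFGS method; evaluation complexity; lower bounds; communication complexity

**Mathematics Subject Classification:** 65H10, 90C30, 90C60

## 1. Introduction

Tensor equations arise from discretized differential equations [2] and from multilinear PageRank [3]. When terms of several degrees are present, they take the form

$$F(x):=\mathcal A_mx^{m-1}+\mathcal A_{m-1}x^{m-2}+\cdots+\mathcal A_2x-b=0,\qquad x\in\mathbb R^n. \tag{1}$$

With semi-symmetric coefficient tensors, (1) is a generalized semi-symmetric tensor equation (GSTE).

Most solvers access the tensors through repeated evaluations. Li et al. [4] studied splitting methods, while Lv and Ma [5] and Yan et al. [6] studied Levenberg–Marquardt (LM) methods. Xu et al. [1] combined the curvature correction of [7] with the cautious update of [8] in a modified L-BFGS (ML-BFGS) method for $f=\frac12\|F\|^2$. They proved that $\liminf_k\|\nabla f(x_k)\|=0$ when the initial level set is bounded, and noted that a stationary point with a nonsingular Jacobian solves (1). They did not bound the number of iterations. For $m=2$, conjugate gradients terminate within $n$ steps, so one may ask whether better curvature information can give a comparable bound for $m\ge3$.

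Several kinds of lower bounds are known. For linear problems, Nemirovsky [9] treated deterministic methods, and Braverman et al. [10] showed that randomized methods need $\Omega(n)$ gradients at polynomial accuracy. For smooth nonconvex minimization, Carmon et al. [11], Zhou [12] and Zhang et al. [13] proved dimension-free bounds. Yudin and Gasnikov [14] proved lower bounds for Gauss–Newton methods. The bounds in [11–14] come from chain-like instances whose dimension grows with the number of evaluations. Hirsch et al. [15], Vavasis [16], and Hollender and Zampetakis [17] obtained bounds far above the dimension, but for infinite-dimensional function classes.

However, (1) has only $O(n^m)$ coefficients, and an evaluation at a single point can depend on all of them. This paper shows that solving (1) can still be nearly as expensive as recovering every coefficient. For fixed $m\ge3$, we construct normalized GSTEs with a unique real solution and a bounded initial level set on which the inverse Jacobian is polynomially bounded. On these equations ML-BFGS converges to the solution, and steepest descent halves the residual in polynomially many steps. Nevertheless, up to logarithmic factors, every randomized method needs $n^{m-1}$ residual and gradient evaluations, or $n^{m-2}$ Jacobian evaluations, in the worst case. We know of no earlier bound superlinear in $n$ for systems of fixed degree under such a nonsingularity assumption.

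The proof uses several existing ideas. Moving a zero along a hidden path is due to [15], and paths that carry a step counter appear in [18]. Roughgarden and Weinstein [19] and Babichenko and Rubinstein [20] combined hidden paths with communication lower bounds. We use the lifting theorem of Chattopadhyay et al. [21], and we add noise to pass from real measurements to bits, as in Do Ba et al. [22]. Our storage of the path by parities is related to Razborov's hardness condensation [23]. The additional work is to fit a path of nearly $n^m$ steps into a square system of order $m$, while keeping the solution unique and the inverse Jacobian bounded.

Section 2 fixes the computational model. Section 3 constructs the equations, and Section 4 proves the bounds. Section 5 applies them to existing methods, and Section 6 gives conclusions.

## 2. Preliminaries

Vectors carry the Euclidean norm, Jacobians and other derivatives the operator norm, and coefficient tensors the Frobenius norm. We write $J=F'$ and $g=\nabla f=J^\top F$. The initial point is the origin, and $\mathcal L(0)=\{x:f(x)\le f(0)\}$. The order $m\ge3$ is fixed, and all constants may depend on it.

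**Definition 2.1.** A tensor $\mathcal A=(a_{i_1\cdots i_p})$ is *semi-symmetric* if permuting its last $p-1$ indices leaves it unchanged. The vector $\mathcal Ax^{p-1}$ has components $\sum a_{ii_2\cdots i_p}x_{i_2}\cdots x_{i_p}$.

Every polynomial map $\mathbb R^n\to\mathbb R^n$ of degree at most $m-1$ has exactly one representation (1) with semi-symmetric tensors.

**Definition 2.2.** A *measurement* is the exact value of a real linear functional of $(\mathcal A_m,\dots,\mathcal A_2,b)$. A *method* chooses measurements adaptively and then outputs a point. Its choices may be arbitrary measurable functions of earlier answers and random numbers.

Evaluating $F(x)$ takes $n$ measurements, and evaluating $J(x)$ takes $n^2$. A product $J(x)v$ or $J(x)^\top v$ takes $n$. In particular, $F(x)$, $f(x)$ and $g(x)$ together take $2n$.

**Definition 2.3.** A *search problem* $\mathcal S$ assigns a nonempty set of correct answers to each $z\in\{0,1\}^N$. A decision tree finds an answer by reading bits of $z$. In the *lifted problem* with block length $s$, Alice holds $\alpha\in\{0,1\}^{N\times s}$ and Bob holds $\alpha'\in\{0,1\}^{N\times s}$. They exchange bits to find a correct answer for the input
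$$z_i=\sum_{p=1}^s\alpha_{ip}\alpha'_{ip}\bmod 2.$$
Costs and error probabilities refer to the worst input.

The next result is the inner-product case of the randomized lifting theorem.

**Lemma 2.1.** [21] *There is an absolute constant $c_0$ with the following property. Let $N$ be sufficiently large, let $s=\lceil c_0\log N\rceil$, and let $\mathcal S$ be a search problem on $N$ bits. Suppose that the lifted problem has a public-coin protocol with $C$ bits of communication and error at most $2/5$. Then $\mathcal S$ has a randomized decision tree with $O(C/s+1)$ queries and error at most $1/2$.*

## 3. Tensor equations with a hidden path

We first store a long path in a table. We then define a smooth map whose only zero lies halfway along the path, and finally convert this map into a GSTE.

Let $\ell$ be a large integer, and set
$$\nu=2^\ell,\quad h=m\ell,\quad T=\nu^m/4,\quad K=3h,\quad q=Kh,\quad B=4q+h,\quad d=2q+1.$$
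A quantity is *polynomially bounded* if it is at most $\nu^{O(1)}$. It is *negligible* if it is $O(\nu^{-k})$ for every fixed $k$. All such estimates are uniform over the tables below.

A *table* $z$ has $K$ columns and $4T$ rows, the latter indexed by $\{0,1\}^h$. Each cell $z(j,r)$ holds $B$ bits, so the table has $N=4TKB$ bits. An *address* $w=(w_{[1]},\dots,w_{[K]})\in\{0,1\}^q$ selects one row in each column. Its *record* is the bitwise sum modulo two
$$z[w]=\bigoplus_{j=1}^K z(j,w_{[j]}).$$
A record consists of $2q$ check bits, an $h$-bit integer and two addresses. An address is *valid* if its check bits vanish.

Let $w_0$ select row $0$ in every column, and let $w_1$ select row $1$ in every column. The table is *proper* if its valid addresses can be listed as $w_0,w_1,\dots,w_T$ with
$$z[w_t]=(0,t,w_{t-1},w_{t+1}),\qquad 0\le t\le T, \tag{2}$$
where $w_{-1}=w_1$ and $w_{T+1}=w_{T-1}$. The search problem $\mathcal S$ asks for an address $w_t$ with $T/5\le t\le T$. On an improper table every answer is correct.

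Take $s=\Theta(\ell)$ from Lemma 2.1. We arrange Alice's and Bob's inputs as arrays $A_{jcp}$ and $A'_{jcp}$ indexed by rows, where $j\le K$, $c\le B$ and $p\le s$. Bit $c$ of $z(j,r)$ is then $\sum_pA_{jcp}(r)A'_{jcp}(r)\bmod2$. Let $\bar\zeta\in\{0,1\}^{2Ns}$ list all array entries. An array $A$ has the multilinear extension
$$\widetilde A(y)=\sum_{r\in\{0,1\}^h}A(r)\prod_{i=1}^h y_i^{r_i}(1-y_i)^{1-r_i}.$$
Define $Z:[0,1]^q\to[0,1]^B$ by
$$Z_c(Y)=\frac12-\frac12\prod_{j=1}^K\prod_{p=1}^s\Big(1-2\widetilde A_{jcp}(Y_{[j]})\widetilde A'_{jcp}(Y_{[j]})\Big). \tag{3}$$
Then $Z(w)=z[w]$ for every address $w$.

Next, fix the following smooth functions on $\mathbb R$, each bounded together with all its derivatives.

- $\beta$ is nondecreasing, equals $0$ on $(-\infty,-\frac14]$, and equals $1$ on $[\frac14,\infty)$.
- $\omega(x)=\beta(x+\frac12)-\beta(x-\frac12)$. Thus $\omega\ge0$, $\omega(x)=0$ for $|x|\ge\frac34$, and $\sum_{t\in\mathbb Z}\omega(x-t)=1$.
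- $\chi(x)=\beta(x-\frac34)$. It equals $0$ for $x\le\frac12$ and $1$ for $x\ge1$.
- $\rho$ takes values in $[0,1]$, vanishes on $[\frac14,\frac34]$, and equals $1$ outside $(\frac18,\frac78)$.
- $\iota(x)=1/x$ for $x\ge\frac12$.
- $\sigma$ is nondecreasing, and $\sigma(x)=x$ on $[-1,1]$.

A proper table defines a curve $\gamma=(\gamma^0,\gamma^1):[-\frac34,T+\frac34]\to[0,1]^{2q}$. For an integer $0\le t\le T$, $i=t\bmod2$ and $|\tau-t|\le\frac34$, set
$$\gamma^i(\tau)=w_t,\qquad \gamma^{1-i}(\tau)=w_{t-1}+\beta(\tau-t)(w_{t+1}-w_{t-1}). \tag{4}$$
One block therefore holds a valid address while the other moves. The definitions agree on overlaps, so $\gamma$ is smooth and $\|\gamma'\|=O(\sqrt q)$. For $|\tau|\le\frac34$, it equals $X_*:=(w_0,w_1)$.

We now define a map that recognizes nearby points of this curve. For $\xi=(u,X)\in\mathbb R^d$, where $X=(X^0,X^1)\in\mathbb R^{2q}$, put
$$\tau=Tu,\qquad \theta=\chi\Big(\frac{4q}{1+\|\xi\|^2}\Big).$$
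For $i=0,1$, let $Y^i_c=\beta(X^i_c-\frac12)$, and split $Z(Y^i)=(C^i,I^i,P^i,S^i)$ into the four fields of a record. Put $t_i=\sum_{c=0}^{h-1}2^cI^i_c$, $\epsilon_0=1-I^0_0$ and $\epsilon_1=I^1_0$. Define
$$\lambda_i=\theta\,\epsilon_i\,\omega(\tau-t_i)\prod_{c=1}^q\rho(X^i_c)\prod_{c=1}^{2q}(1-C^i_c),\qquad\lambda=\lambda_0+\lambda_1. \tag{5}$$
Let $\Gamma_i\in\mathbb R^{2q}$ have block $i$ equal to $Y^i$, and its other block equal to $P^i+\beta(\tau-t_i)(S^i-P^i)$. Finally, let $G=G_0+\Phi$, where
$$\begin{aligned}G_0(\xi)&=\big(2\tau,\ 4(X-X_*)\big),\\ \Phi(\xi)&=\Big(\chi(\lambda)\big(u-\tfrac12-2\tau\big),\ -4\iota(\lambda)\sum_{i=0}^1\lambda_i(\Gamma_i-X_*)\Big).\end{aligned} \tag{6}$$

To obtain polynomial equations, we approximate $\Phi$ by a *circuit*. This is a list of gates $a_j=\phi_j(\eta,a_1,\dots,a_{j-1})$ with input $\eta$, where each $\phi_j$ is a polynomial of degree at most $m-1$. Four kinds of blocks are used.

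**(B1)** A polynomial of degree at most two, with polynomially bounded coefficients and arguments, takes one gate.

**(B2)** A product of at most $\nu$ numbers in $[-1,1]$ is formed one factor at a time.

**(B3)** Let $\psi$ be one of the six functions above, and let $|x|\le L:=\nu^{3/4}$. With $y=x/L$, compute the Chebyshev polynomials $\mathsf T_1(y),\dots,\mathsf T_\nu(y)$ by their three-term recurrence. One more gate forms the Chebyshev series of $y\mapsto\psi(Ly)$, truncated at degree $\nu$. This approximates $\psi(x)$.

**(B4)** To compute $\widetilde A(y)$ for $y\in[0,1]^h$, split $y$ into $m$ groups of $\ell$ coordinates. For group $j$, a binary tree of at most $2\nu$ gates computes the vector $v^j\in\mathbb R^\nu$ of all products $\prod_i y_i^{r_i}(1-y_i)^{1-r_i}$ over that group. Then
$$\widetilde A(y)=\sum_{i_m}v^m_{i_m}\Big(\sum_{i_1,\dots,i_{m-1}}A(i_1,\dots,i_m)\,v^1_{i_1}\cdots v^{m-1}_{i_{m-1}}\Big). \tag{7}$$
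The inner sums take $\nu$ gates of degree $m-1$, and the outer sum takes one quadratic gate.

The circuit has input $\eta\in[-1,1]^{d+1}$. It first computes
$$\theta=\chi(4q\eta_{d+1}),\qquad \tilde\xi=4q\,\iota(4q\eta_{d+1})\,(\eta_1,\dots,\eta_d),$$
and then evaluates (3), (5) and $\Phi$ with this $\theta$ and with $\tilde\xi$ in place of $\xi$.

Only the argument $\tau-t_i$ is too large for (B3). We replace it by the result of applying $x\mapsto\sigma(T^{1/(2m)}x)$ to $u-t_i/T$ a total of $2m$ times. The result equals $\tau-t_i$ if $|\tau-t_i|\le1$. Otherwise, by monotonicity, it has the same sign and modulus at least one. The values of $\beta$ and $\omega$ are thus unchanged, and every argument of (B3) is $O(q\sqrt\nu)$.

Let $\widehat\Phi(\eta)$ denote the output when the blocks (B3) are replaced by the exact functions. If $\eta=(\xi,1)/(1+\|\xi\|^2)$, then $\tilde\xi=\xi$ whenever $\theta>0$, and the output is zero whenever $\theta=0$. Hence
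$$\widehat\Phi\Big(\frac{(\xi,1)}{1+\|\xi\|^2}\Big)=\Phi(\xi)\qquad\text{for all }\xi\in\mathbb R^d. \tag{8}$$

The blocks form $O(1)$ layers. There are $O(\ell^4)$ blocks, each with $O(\nu)$ gates. Write $a$ for the vector of gate values and $a_{\rm out}$ for its $d$ outputs. We also allow the array entries in (7) to form a real vector $\zeta$ close to $\bar\zeta$. The positive parameters $M,D_1,D_2$ below are fixed in Lemma 4.5.

**Construction 1.** A GSTE of order $m$ in $n$ unknowns.

**Step 1.** Take the largest $\nu=2^\ell$ with $C_1\nu\ell^4\le n$, where $C_1\nu\ell^4$ bounds the number of gates plus $2d+2$. Add gates $\phi_j=0$ until $x=(\xi,a_0,\eta,a)$, with $a_0\in\mathbb R$, has $n$ coordinates.

**Step 2.** Define
$$E_\zeta(x)=\Big(a_0-1-\|\xi\|^2,\ \ a_0\eta-(\xi,1),\ \ \big(a_j-\phi_j(\eta,a_1,\dots,a_{j-1})\big)_{j\ge1}\Big).$$

**Step 3.** Define $W_\zeta:\mathbb R^n\to\mathbb R^n$ by $W_\zeta(x)=\big(ME_\zeta(x),\ G_0(\xi)+a_{\rm out}\big)$.

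**Step 4.** Set $\xi^\circ=(1/(2T),X_*)$. Compute $a_0$ and $\eta$ so that the first two parts of $E_{\bar\zeta}$ vanish. Evaluate the gates in order with entries $\bar\zeta$, rounding each value to the nearest multiple of $1/(nM^2)$. Call the resulting point $x^\circ$.

**Step 5.** Output $F_\zeta(x)=W_\zeta(x^\circ+D_1x)/D_2$, listing first the equations that contain Alice's entries.

**Remark 3.1.** Once $x^\circ$ is fixed, the coefficients of $F_\zeta$ are known affine functions of $\zeta$. Each equation contains entries of at most one player.

**Remark 3.2.** Formula (7) accesses $\nu^m$ stored numbers through only $O(\nu)$ unknowns. By Step 1,
$$T=\Omega(n^m/\log^{4m}n),\qquad n=O(\nu\ell^4)=o(T). \tag{9}$$

## 4. Complexity analysis

This section works under a quantitative form of the hypotheses in [1, Assumption A and Remark 4.1]. Throughout, $n$ is sufficiently large.

**Assumption A($\kappa$).** The coefficients satisfy $\|\mathcal A_p\|\le1$ for all $p$, and $1/\kappa\le\|b\|\le1$. The level set $\mathcal L(0)$ lies in the unit ball. On $\mathcal L(0)$, the Jacobian is nonsingular and $\|J(x)^{-1}\|\le\kappa$. Equation (1) has exactly one solution in $\mathbb R^n$.

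The task is to find $x$ with
$$\|F(x)\|\le\tfrac12\|F(0)\|. \tag{10}$$

**Lemma 4.1.** *Under Assumption A($\kappa$), every $x\in\mathcal L(0)$ with $\|g(x)\|\le1/(2\kappa^2)$ satisfies (10). Steepest descent with a suitable constant step reaches (10) in $O(\kappa^2)$ iterations.*

*Proof.* On $\mathcal L(0)$ we have $\|F\|\le\kappa\|g\|$. Since $\|F(0)\|\ge1/\kappa$, the first claim follows. Let the constant $L_g$ bound both $\|g\|$ and $\|g'\|$ on the ball of radius two. A step of size $1/L_g$ from $\mathcal L(0)$ stays in this ball. It decreases $f$ by at least $\|g\|^2/(2L_g)\ge f/(L_g\kappa^2)$. ∎

We first show that a decision tree cannot skip ahead on the path.

**Lemma 4.2.** *A randomized decision tree that solves $\mathcal S$ with error at most $1/2$ makes more than $T/2$ queries.*

*Proof.* Draw a table as follows. Independently in each column, choose distinct rows for $w_2,\dots,w_T$ uniformly, avoiding rows $0$ and $1$. Then fill all cells uniformly subject to (2). Call the $K$ cells selected by $w_t$ *node $t$*.

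The nodes are disjoint. Given the addresses, any collection of cells that contains no whole node is independent and uniform. Each address other than $w_0,\dots,w_T$ is therefore valid with probability $2^{-2q}$. So the table is proper with probability at least $1-2^{-q}$.

Suppose that $T/2$ queries suffice. By averaging, some deterministic tree outputs a $w_t$ with $t\ge T/5$ with probability at least $\frac12-2^{-q}$. Let each query reveal a whole cell, and let the tree finish by reading the cells of its output. It reads at most $T/2+K\le T$ cells.

A node is *completed* when all its cells have been read. For $1\le t<T$, let $\mathcal E_t$ be the event that some node $t'>t$ is completed while node $t$ is still incomplete. Consider a second distribution, with the same law of the addresses, in which (2) is imposed only on nodes $0,\dots,t-1$.

Given the addresses, the values read before the first completion of a node $t'\ge t$ have the same law under both distributions. These values also determine which cell is read next. Hence $\mathcal E_t$ has the same probability under both distributions.

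Under the second distribution, given $w_0,\dots,w_t$, the table is independent of the later addresses. So is the set of cells read. Each later address has independent rows, each uniform on at least $3T$ possibilities. Its node is therefore completed with probability at most $3^{-K}$. It follows that
$$\Pr\Big(\bigcup_t\mathcal E_t\Big)\le T^23^{-K}\le1/T.$$

If no $\mathcal E_t$ occurs, completing a node $t\ge T/5$ requires completing nodes $1,\dots,t$. This takes at least $KT/5>T$ reads. Thus the success probability is at most $1/T$, a contradiction. ∎

Lemmas 2.1 and 4.2 give the following.

**Corollary 4.1.** *Every public-coin protocol for the lifted problem with error at most $2/5$ communicates $\Omega(T\ell)$ bits.*

**Lemma 4.3.** *Let the table be proper, and set*
$$\mathcal U=\Big\{(u,X):0<u<1,\ \big(u-\tfrac12\big)^2+16\|X-\gamma(Tu)\|^2<\tfrac14\Big\}.$$
*Then $\|G\|\ge\frac12$ outside $\mathcal U$, and*
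$$G(u,X)=\big(u-\tfrac12,\ 4(X-\gamma(Tu))\big)\quad\text{on }\mathcal U. \tag{11}$$
*In particular, $G$ maps $\mathcal U$ diffeomorphically onto the open ball of radius $\frac12$, and the derivative of its inverse is $O(T\sqrt q)$.*

*Proof.* All factors in (5) lie in $[0,1]$. Suppose that $\lambda_i>0$. The factors $\rho$ force $Y^i$ to be an address, and the check factors force it to be valid. Thus $Y^i=w_{t_i}$. The factors $\epsilon_i$ and $\omega$ give $t_i\equiv i\pmod2$ and $|\tau-t_i|<\frac34$. By (4),
$$\lambda_i>0\quad\Longrightarrow\quad\Gamma_i=\gamma(\tau)\ \text{ and }\ \lambda_i\le\omega(\tau-t_i). \tag{12}$$
If both weights are positive, then $t_0\ne t_1$. Hence $\lambda\le1$ everywhere.

Now suppose that
$$-\tfrac14\le\tau\le T,\qquad\|X-\gamma(\tau)\|<\tfrac18. \tag{13}$$
Then $1+\|\xi\|^2\le4q$, so $\theta=1$. Every integer $t$ with $\omega(\tau-t)>0$ lies in $[0,T]$. For such $t$, the block $X^{t\bmod2}$ is within $\frac18$ of $w_t$, so $\lambda_{t\bmod2}=\omega(\tau-t)$. Summing gives $\lambda=1$. By (6) and (12), the formula in (11) holds under (13), and in particular on $\mathcal U$.

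Conversely, suppose that $\|G(\xi)\|<\frac12$. The first component of $G$ is
$$(1-\chi(\lambda))\,2\tau+\chi(\lambda)\big(u-\tfrac12\big).$$
This is at most $-\frac12$ if $\tau<-\frac14$, and at least $\frac12$ if $\tau>T$. Thus $-\frac14\le\tau\le T$.

If $\lambda\ge\frac12$, then (12) shows that the remaining components equal $4(X-\gamma(\tau))$. If $\lambda<\frac12$, then $\chi(\lambda)=0$, so $|\tau|<\frac14$ and $\gamma(\tau)=X_*$. By (12), the same expression results. In both cases (13) holds, and therefore $\xi\in\mathcal U$.

Finally, the inverse of (11) is $(y_0,y')\mapsto\big(\frac12+y_0,\ \gamma(T/2+Ty_0)+y'/4\big)$. ∎

Let $a(\eta,\zeta,e)$ denote the gate values when an error is added at each gate, that is, when $a_j=\phi_j+e_j$.

**Lemma 4.4.** *There is a polynomially bounded $\Lambda$ such that the following hold for every binary $\bar\zeta$.*

*(i) The map $a$ and its first two derivatives are bounded by $\Lambda$ within distance $1/\Lambda$ of $[-1,1]^{d+1}\times\{\bar\zeta\}\times\{0\}$.*

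*(ii) The map $a_{\rm out}(\cdot,\bar\zeta,0)-\widehat\Phi$ and its first derivative are negligible on $[-1,1]^{d+1}$.*

*Proof.* First consider a single block on its stated domain. Perturb its inputs, array entries and gate errors by complex numbers of modulus at most $\nu^{-2}$. We claim that its gate values remain polynomially bounded.

This is clear for (B1). In (B2), the $j$th partial product has modulus at most $(1+2\nu^{-2})^j=O(1)$. The same estimate applies along each branch of the trees in (B4), and the sums in (7) have polynomially many terms. In (B3), the perturbed recurrence gives
$$\mathsf T_j(y)+\sum_{i=1}^je_i\mathsf U_{j-i}(y),$$
where $\mathsf U_j$ is the Chebyshev polynomial of the second kind. Here $y=\cos\vartheta$ with $|\operatorname{Im}\vartheta|=O(1/\nu)$. Hence $|\mathsf T_j(y)|=O(1)$ and $|\mathsf U_j(y)|=O(\nu)$ for $j\le\nu$. The series coefficients are bounded, so the claim follows. Cauchy's estimates now give (i) for each block.

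Without perturbations, only (B3) is inexact. The $k$th derivative of $\vartheta\mapsto\psi(L\cos\vartheta)$ is $O(L^k)$. Integration by parts shows that the $j$th Chebyshev coefficient is $O((L/j)^k)$. Since $|\mathsf T_j|\le1$ and $|\mathsf T_j'|\le j^2$ on $[-1,1]$, the truncation error and its derivative are $O(\nu^{3-k/4})$ for every fixed $k\ge4$. This gives (ii) for each block.

We conclude by induction over the $O(1)$ layers. Let $R_1$ be the exact map that supplies the inputs of a block, and let $R_2$ be the exact function of that block. Let $P_1,P_2$ be their circuit versions. By induction, $P_1-R_1$ is negligible in $C^1$, and $P_1$ has polynomially bounded derivatives in all variables. So sufficiently small inverse-polynomial perturbations keep $P_1$ in the neighborhood where (i) holds for $P_2$. The chain rule gives (i) for the composition.

For (ii), write
$$P_2\circ P_1-R_2\circ R_1=(P_2\circ P_1-P_2\circ R_1)+(P_2-R_2)\circ R_1.$$
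The first term is negligible in $C^1$ because $P_2'$, $P_2''$ and $P_1'$ are polynomially bounded. The second is negligible in $C^1$ because $R_1'$ is polynomially bounded. ∎

**Lemma 4.5.** *There are a constant $C_m$ and polynomially bounded $M,D_1,D_2,1/\delta$, independent of $\bar\zeta$, with the following property. If $\bar\zeta$ encodes a proper table and $\|\zeta-\bar\zeta\|\le\delta$, then $F_\zeta$ satisfies Assumption A($n^{C_m}$). Moreover, a correct answer to $\mathcal S$ can be computed from $x^\circ$ and any point satisfying (10) for $F_\zeta$.*

*Proof.* On the set $\|E_\zeta\|<\frac12$, use $\xi$ and $e=E_\zeta(x)=(e_0,e',e'')$ as coordinates. The inverse change of coordinates is
$$a_0=1+\|\xi\|^2+e_0,\qquad\eta=\frac{(\xi,1)+e'}{1+\|\xi\|^2+e_0},\qquad a=a(\eta,\zeta,e''). \tag{14}$$
The first two derivatives of $\eta$ are bounded uniformly over all $\xi\in\mathbb R^d$, and $\eta\in[-1,1]^{d+1}$ when $e=0$. In these coordinates
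$$W_\zeta=\big(Me,\ \widetilde G(\xi,e)\big),\qquad\widetilde G=G_0+a_{\rm out}.$$
By (8) and Lemma 4.4, we can choose a polynomially bounded $M\ge T^2$ so that, whenever $\|e\|\le1/M$ and $\|\zeta-\bar\zeta\|\le1/M$, Lemma 4.4(i) applies and
$$\|\widetilde G(\xi,e)-G(\xi)\|\le T^{-2},\qquad\|\partial_\xi\widetilde G(\xi,e)-G'(\xi)\|\le T^{-2}\qquad(\xi\in\mathbb R^d). \tag{15}$$

*Level set and Jacobian.* Let $\mathcal D=\{x:\|W_\zeta(x)\|\le\frac12-\frac1{4T}\}$. On $\mathcal D$ we have $\|e\|\le1/M$, and (15) gives $\|G(\xi)\|<\frac12$. Thus $\xi\in\mathcal U$. By (14), both $x$ and $\partial x/\partial(\xi,e)$ are polynomially bounded on $\mathcal D$.

Since $T^{-2}\cdot T\sqrt q\to0$, Lemma 4.3 and (15) give $\|(\partial_\xi\widetilde G)^{-1}\|=O(T\sqrt q)$ there. The derivative of $(e,\xi)\mapsto(Me,\widetilde G)$ is block triangular, and $\partial_e\widetilde G$ is polynomially bounded. Hence $W_\zeta'$ has a polynomially bounded inverse on $\mathcal D$.

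*Existence and uniqueness.* A zero of $W_\zeta$ must have $e=0$ and $\|G(\xi)\|\le T^{-2}$. In the coordinate $y=G(\xi)$ on $\mathcal U$, the remaining equation is
$$y=\big(G-\widetilde G(\cdot,0)\big)\big(G^{-1}(y)\big).$$
By (15) and Lemma 4.3, the right side is a contraction of the closed ball of radius $\frac14$ into itself. So $W_\zeta$ has exactly one real zero.

*Starting point and scaling.* Step 4 gives $\|E_{\bar\zeta}(x^\circ)\|\le M^{-2}$, and $x^\circ$ is polynomially bounded by Lemma 4.4. Choose an inverse-polynomial $\delta\le1/M$ so small that $\|E_\zeta(x^\circ)\|\le2M^{-2}$. We have $\|G(\xi^\circ)\|=\frac12-\frac1{2T}$, so (15) yields
$$\tfrac13\le\|W_\zeta(x^\circ)\|\le\tfrac12-\tfrac1{4T}.$$
The level set through $x^\circ$ is therefore contained in $\mathcal D$. Let $D_1$ be twice a uniform bound for $\|x\|$ on $\mathcal D$. The coefficients of $W_\zeta(x^\circ+D_1x)$ are polynomially bounded, so a polynomially bounded $D_2$ makes all coefficient norms at most one. Assumption A($n^{C_m}$) follows for a suitable $C_m$.

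*Recovery of an address.* If $x$ satisfies (10), then $\|W_\zeta(x^\circ+D_1x)\|\le\frac14$. By (15) and Lemma 4.3, the $\xi$-part $(u,X)$ of $x^\circ+D_1x$ satisfies
$$\big|u-\tfrac12\big|\le\tfrac14+T^{-2},\qquad\|X-\gamma(Tu)\|<\tfrac18.$$
Let $t$ be an integer nearest to $Tu$. Then $T/5\le t\le T$. By (4), rounding $X^{t\bmod2}$ gives $w_t$. ∎

**Theorem 4.1.** *For every $m\ge3$ there are constants $c_m,C_m>0$ such that the following holds for all sufficiently large $n$. Suppose that, on every GSTE of order $m$ in $n$ unknowns satisfying Assumption A($n^{C_m}$), a method uses at most $Q$ measurements and achieves (10) with probability at least $2/3$. Then*
$$Q\ge c_m\frac{n^m}{\log^{4m}n}.$$
*The same bound holds for finding $x\in\mathcal L(0)$ with $\|g(x)\|\le\frac12n^{-2C_m}$.*

*Proof.* We turn the method into a protocol for the lifted problem with input $\bar\zeta$. The players first carry out Step 4. Each gate is evaluated by a player who knows its coefficients, and its rounded value is announced. By Lemma 4.4 this costs $O(n\ell)$ bits, after which both know $x^\circ$.

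Put $N'=2Ns$ and $\delta'=\delta/(10\sqrt{N'})$. Consider a run of the method on $F_\zeta$, stopped after at most $Q$ measurements, where $\zeta$ is Gaussian with mean $\bar\zeta$ and covariance $\delta'^2I$. Markov's inequality gives $\|\zeta-\bar\zeta\|\le\delta$ with probability at least $0.99$. For a proper table, Lemma 4.5 shows that the run yields a correct address with probability at least $0.66$.

By Remark 3.1, each measurement is a known affine function of $\zeta$. Using Gram–Schmidt and omitting redundant measurements, we may assume that the method observes $l_1^\top\zeta,l_2^\top\zeta,\dots$ for adaptively chosen orthonormal vectors $l_j$. There are at most $\min\{Q,N'\}$ of them. Given the past, $l_j^\top\zeta$ is normal with mean $l_j^\top\bar\zeta$ and variance $\delta'^2$.

The players simulate this run with public randomness. The mean $l_j^\top\bar\zeta$ is the sum of a term known to Alice and a term known to Bob, each of modulus at most $\sqrt{N'}$. They announce these terms to accuracy $\delta'/(200N')$, which takes $O(\ell)$ bits. As the answer they use the sum of the announced values plus a fresh public normal variable of mean zero and variance $\delta'^2$.

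Two normal laws of variance $\delta'^2$ whose means differ by $\Delta$ have total variation distance at most $|\Delta|/\delta'$. So the simulated run and the true run differ by at most $0.01$ in total variation. The protocol therefore has error at most $0.35$ on proper tables, and it cannot err on improper ones.

The total communication is $O((Q+n)\ell)$. Corollary 4.1 gives $Q+n=\Omega(T)$, and (9) gives the stated bound. The last assertion follows from Lemma 4.1. ∎

**Theorem 4.2.** *Fix $m\ge3$ and $0\le r\le m-2$. Let one evaluation return $F(x)$, $g(x)$ and all derivatives of $F$ at $x$ up to order $r$. Let $N_r$ be the least worst-case number of evaluations with which a method achieves (10), with probability at least $2/3$, under Assumption A($n^{C_m}$). Then*
$$\Omega\Big(\frac{n^{m-1-r}}{\log^{4m}n}\Big)\le N_r\le\binom{n+m-1-r}{m-1-r}=O(n^{m-1-r}).$$

*Proof.* One evaluation takes $O(n^{r+1})$ measurements, so Theorem 4.1 gives the lower bound.

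For the upper bound, evaluate at all points with nonnegative integer coordinates of sum at most $m-1-r$. Values at these points determine any polynomial of degree at most $m-1-r$, and hence all $r$th derivatives of $F$. The lower derivatives at the origin then determine $F$, and no further evaluation is needed. ∎

A similar bound holds for methods that process the coefficients nonlinearly but have limited memory. In one *sweep*, such a method reads the $n$ equations in order. It may perform any computation on the current equation, but it carries at most $S$ bits from one equation to the next, including between sweeps. It outputs a point at the end of the last sweep.

**Theorem 4.3.** *Fix $m\ge3$. Suppose that such a method uses at most $P$ sweeps and achieves (10) with probability at least $2/3$ on every GSTE satisfying Assumption A($n^{C_m}$). Then $PS=\Omega(n^m/\log^{4m}n)$.*

*Proof.* The players compute $x^\circ$ as before and run the method on $F_{\bar\zeta}$. By Step 5 and Remark 3.1, Alice knows an initial segment of the equations and Bob knows the rest. Each sweep thus costs at most $2S$ bits. At the end, Bob recovers an address by Lemma 4.5 and announces it. Corollary 4.1 gives $2PS+O(n\ell)+q=\Omega(T\ell)$, and (9) completes the proof. ∎

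**Remark 4.1.** Polynomial growth of $\kappa$ is necessary. By Lemma 4.1, $O(n\kappa^2)$ measurements always suffice, so Theorem 4.1 cannot hold with $C_m<(m-1)/2$. We have not optimized $C_m$. Nonsingularity of the Jacobian is asserted only on the level set.

## 5. Consequences for existing methods

This section applies the bounds to two families of solvers. In both examples $m\ge3$ is fixed and Assumption A($n^{C_m}$) holds.

**Example 1.** Consider ML-BFGS with the truncated scaling used in [1]. Its iterates stay in $\mathcal L(0)$, where $\|F\|\le n^{C_m}\|g\|$. By [1, Theorem 4.1] and monotonicity, $f(x_k)\to0$ if the iteration is continued. Compactness and uniqueness then give convergence to the solution.

Allow any line search that uses earlier data and the restriction of $F$ to the search line. This includes the usual Wolfe searches and exact minimization. The restriction is determined by $m$ residual evaluations, and the new gradient takes $n$ further measurements. So one iteration takes at most $(m+1)n$ measurements.

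By Theorem 4.1, in the worst case ML-BFGS needs $\Omega(n^{m-1}/\log^{4m}n)$ iterations to halve the residual, or to meet its stopping test with tolerance $\frac12n^{-2C_m}$. This remains true for every memory size, including full memory. It also remains true for every secant correction, cautious rule and scaling computed from the same data.

**Example 2.** Newton, Gauss–Newton and LM methods evaluate one Jacobian per iteration. With the same line searches, an iteration takes $O(n^2)$ measurements. These methods therefore need $\Omega(n^{m-2}/\log^{4m}n)$ iterations in the worst case.

Table 1 collects the evaluation bounds.

**Table 1.** Worst-case number of evaluations needed for (10) under Assumption A($n^{C_m}$).

| Information per evaluation | Lower bound for all methods | Upper bound by reconstruction |
|---|---|---|
| One linear functional | $\Omega(n^{m}/\log^{4m}n)$ | $O(n^{m})$ |
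| $F$, $f$ and $g$ | $\Omega(n^{m-1}/\log^{4m}n)$ | $O(n^{m-1})$ |
| $F$ and $J$ | $\Omega(n^{m-2}/\log^{4m}n)$ | $O(n^{m-2})$ |

## 6. Conclusion

This paper has considered normalized GSTEs of fixed order $m\ge3$ with a unique solution and with an inverse Jacobian bounded by $n^{C_m}$ on a bounded initial level set. In the worst case, halving the residual takes as many evaluations as reconstructing the tensors, up to logarithmic factors. Already for quadratic equations, nearly $n^2$ gradient evaluations are needed, so no quasi-Newton correction can restore the $O(n)$ bound of the linear case on this class.

The bounds are asymptotic and count access to the coefficients. They do not address special classes such as M-tensor equations. It remains open whether the logarithmic factor can be removed, and what the smallest admissible exponent $C_m$ is.
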